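# Hub Stratification: Estimating Counts of Large Connected Subgraphs in Power-Law Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the task of estimating the number of connected induced $k$-vertex subgraphs of an $n$-vertex graph, and of sampling one almost uniformly. Known general estimators with accuracy guarantees take time exponential in $k$. Teixeira et al. reported much better scaling on real networks, but without an accuracy guarantee at that cost. We show that heavy-tailed degrees make such scaling possible, and we identify a limit to it.

On Chung–Lu random graphs with power-law exponent in $(2,3)$, we solve both tasks in polynomial time, to any fixed inverse-polynomial error. With high probability over the graph, this holds for all $k\le n/\mathrm{polylog}\,n$.

On every graph whose degrees decay polynomially from the maximum degree, and for $k\le n^c$ with a small constant $c$, we solve both tasks to constant error in time $k^{O(1+k/\log n)}(n+|E|)$. This is polynomial up to $k=\log^2n/\log\log n$. The exponent 2 cannot be increased unless 3-SAT instances of size $s$ can be decided in randomized time $2^{s^{1-\Omega(1)}}$. For the same graphs and $k\le n^c$, almost all connected $k$-vertex subgraphs have density $O(1/k+1/\log n)$.

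**Keywords** Subgraph Counting · Motif Analysis · Power-Law Graphs · Markov Chain Monte Carlo · Cluster Expansion

## 1 Introduction

Let $G=(V,E)$ be a simple graph with $n$ vertices and maximum degree $\Delta$. A *$k$-CIS* is a set of $k$ vertices that induces a connected subgraph, and $\mathcal V^{(k)}$ is the family of all $k$-CISs. We want to estimate

$$C_k=|\mathcal V^{(k)}|$$

when $k$ is large. To *count to error $\epsilon$* is to output a number in $(1\pm\epsilon)C_k$ with probability at least $3/4$. To *sample to error $\epsilon$* is to output a $k$-CIS whose law is within total variation distance $\epsilon$ of uniform. We consider graphs of the following kind.

**Assumption 1 (Power-Law Tail).** For fixed constants $a,b\ge1$, we have $n\le b\Delta^a$, and for every $t\ge1$ at most $bt^a$ vertices have degree at least $\Delta/t$.

The assumption concerns degrees only. We say that $G$ has *exact exponent* $\beta>2$ if $\Delta=\Theta(n^{1/(\beta-1)})$ and, for $1\le x\le\Delta$, the number of vertices of degree at least $x$ is $\Theta(nx^{1-\beta})$. Such graphs satisfy Assumption 1 with $a=\beta-1$.

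The main obstacle in subgraph counting is the dependence on $k$. Color coding builds a table of size $2^{O(k)}n$ (Bressan et al. 2019), and the uniform sampler of Bressan (2021) spends $k^{O(k)}\log\Delta$ time per sample. Neither bound is polynomial beyond $k=O(\log n)$.

Teixeira et al. (2020) attacked this obstacle with Ripple, a stratified MCMC estimator. They reached $k=12$ on million-node networks, with running times that grew slowly in $k$. They also examined the hypothesis that sparse patterns become dominant in power-law networks as $k$ grows. Their time bound is polynomial in $k$ for a fixed number of random walk tours, but their consistency theorem lets that number tend to infinity. This leaves open whether accuracy and polynomial dependence on $k$ can hold together on such networks.

**Contributions.** We show that they can on typical scale-free graphs, and that under standard assumptions they cannot on all of them.

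- *Random graphs (Theorem 3).* For Chung–Lu graphs with exponent $2<\beta<3$, we count and sample to any fixed inverse-polynomial error in polynomial time. With high probability this works for every $k\le n/\mathrm{polylog}\,n$. The method stratifies the input graph by distance from a supernode of hubs.
- *Arbitrary graphs (Theorem 1).* Under Assumption 1 and for $k\le n^c$, we count and sample in time $k^{O(1+k/\log n)}\epsilon^{-O(1)}(n+|E|)$, using $k^{O(1)}n$ words of memory. At constant error, the time is almost linear for $k=o(\log^2n/\log\log n)$.
- *A limit (Theorem 2 and Corollary 2).* Graphs of any exact exponent $\beta>2$ can encode gap 3-SAT formulas with $\Theta(k\log k/\log n)$ variables. This is the order of the exponent in Theorem 1. Unless 3-SAT has randomized algorithms of time $2^{s^{1-\Omega(1)}}$, worst-case polynomial time ends at $k=\log^{2\pm o(1)}n$.
- *Sparse patterns (Corollary 1).* Under Assumption 1 and for $k\le n^c$, almost every $k$-CIS has a vertex cover of size $O(1+k/\log n)$. This proves an asymptotic form of the sparsity hypothesis.

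The results are theoretical. They concern new estimators and do not bound the error of Ripple itself.

## 2 Background and Prior Work

We write $d(v)$ for the degree of $v$, $\mathbf N[U]$ for a set $U$ together with its neighbors, and $\partial U=\mathbf N[U]\setminus U$. Implicit constants may depend on the fixed parameters of the graph class. We assume $n$ is large, since bounded $n$ can be handled by enumeration. Appendix A collects the notation, and Appendices B and C contain the proofs.

### 2.1 Pattern Counts and Random Graphs

Counting and sampling together give the pattern count vector studied by Teixeira et al. For any partition of $\mathcal V^{(k)}$ into patterns, the empirical distribution of $\epsilon^{-2}$ uniform samples has expected squared $L^2$ error at most $\epsilon^2$. After classifying the samples, we therefore obtain the count vector to $L^2$ error $O(\epsilon)C_k$ with constant probability. This additive guarantee does not resolve rare patterns.

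**Definition 1 (Random Power-Law Graph; Chung and Lu 2002).** Fix $2<\beta<3$ and $w_0>0$. Vertex $i\in\{1,\dots,n\}$ has weight $w_i=w_0(n/i)^{1/(\beta-1)}$. Each pair $\{u,v\}$ is an edge independently with probability $\min(1,w_uw_v/\sum_iw_i)$.

### 2.2 Three Standard Tools

A *polymer model* is a finite family of nonempty sets $\gamma$, with weights $\lambda(\gamma)$ and a symmetric, reflexive incompatibility relation. Its partition function $\Xi$ sums $\prod\lambda(\gamma)$ over all collections of pairwise compatible polymers.

A *cluster* $\Gamma$ is a tuple $(\gamma_1,\dots,\gamma_r)$ whose incompatibility graph is connected. Its size is $\|\Gamma\|=\sum_i|\gamma_i|$. Its weight is

$$\phi(\Gamma)=\frac1{r!}\sum_{F}(-1)^{|E(F)|}\prod_i\lambda(\gamma_i),$$

where $F$ ranges over the connected spanning subgraphs of the incompatibility graph.

**Lemma 1 (Kotecký and Preiss 1986; see Friedli and Velenik 2017, Theorem 5.4).** *Suppose that for each $\gamma$, the sum of $|\lambda(\gamma')|e^{|\gamma'|}$ over the polymers $\gamma'$ incompatible with $\gamma$ is at most $|\gamma|$. Then*

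$$\ln\Xi=\sum_\Gamma\phi(\Gamma)\qquad\text{and}\qquad\sum_{\Gamma\ni\gamma}|\phi(\Gamma)|\le|\lambda(\gamma)|e^{|\gamma|}.$$

Next, consider a distribution on the subsets of a set of at most $n$ elements, given by positive weights. *Glauber dynamics* repeatedly resamples the membership of a random element, conditionally on all others. The *influence of $v$ on $u$* is the largest change in the conditional probability of $u$ that flipping $v$ can cause.

**Lemma 2 (Bubley and Dyer 1997; Jerrum et al. 1986).** *Suppose the influences of each element on the others sum to at most $1/2$. Then Glauber dynamics is within $\epsilon$ of stationarity after $O(n\log(n/\epsilon))$ steps, from any start and with any elements frozen. If the weights can be computed to any inverse-polynomial relative error in polynomial time, then one can sample, and estimate the total weight, to any inverse-polynomial error in polynomial time.*

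**Lemma 3 (Dinur 2007; Papadimitriou and Yannakakis 1991).** *There are constants $\rho>0$ and $c_1\in\mathbb N$ such that 3-SAT of size $s$ reduces in polynomial time to the following promise problem, with $N\le s\,\mathrm{polylog}\,s$. The input is a 3-CNF formula on $N$ variables, each occurring in at most $c_1$ clauses. Either it is satisfiable, or every assignment violates at least $\rho N$ clauses.*

We call these instances *gap formulas*.

## 3 Counting through Small Cores

In Sections 3.1 and 3.2, $G$ satisfies Assumption 1 and $2\le k\le n^c$. We put $\alpha=1/(a+1)$. The constant $c>0$ is sufficiently small in terms of $a$ and $b$; in particular, $k\le\Delta^{\alpha/20}$.

### 3.1 Cores

**Definition 2 (Core).** A *core* of a $k$-CIS $S$ is a connected set $U$ with $U\subseteq S\subseteq\mathbf N[U]$.

A vertex outside the core can be chosen freely from a large neighborhood. A vertex needed in the core either belongs to the small set of high-degree vertices or has few neighbors to offer. In both cases it costs a power of $\Delta$. A larger core does enlarge the neighborhood, but doubling the core gains at most a factor $2^{O(k)}$. The two effects balance at about $k/\log\Delta$ vertices.

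**Lemma 4 (Small Cores).** *There is an integer constant $A\ge a+2$ such that, for every integer $j\ge A\lceil k/\ln\Delta\rceil$, all but at most $\Delta^{-\alpha j/8}C_k$ of the $k$-CISs have a core of size at most $j$.*

### 3.2 The Estimator

Enumerating cores could still cost $\Delta^{\Theta(j)}$, which is exponential in $k$. We instead enumerate only their hubs, which determine the neighborhood size accurately enough, and sum over the other vertices by dynamic programming.

**Definition 3 (Certificates).** Let $H$ be the set of *hubs*, the vertices of degree at least $\Delta/(2k^2)$. Assumption 1 gives $|H|=k^{O(1)}$. For $|U|\le k$, put

$$M(U)=\max\{\Delta,\ |\mathbf N[U\cap H]|+\lfloor\Delta/k\rfloor\}.$$

A *$j$-certificate* is a triple $(T,\varphi,I)$ in which:

- $T$ is a tree on $\{1,\dots,j\}$ where each $i>1$ has a parent smaller than $i$;
- $\varphi:T\to G$ is a homomorphism, with image $U$;
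- $I$ is a $(k-j)$-subset of $\{1,\dots,M(U)\}$.

If $\varphi$ is injective and $I\subseteq\{1,\dots,|\partial U|\}$, the certificate *encodes* the $k$-CIS consisting of $U$ and the members of $\partial U$ whose ranks lie in $I$. Let $\mathcal X_j$ be the set of all $j$-certificates.

Each non-hub has a closed neighborhood of size at most $\Delta/k^2$, so $|\mathbf N[U]|\le M(U)$. A core can also be enlarged inside its $k$-CIS. Hence, for $j\le k$, every $k$-CIS with a core of size at most $j$ is encoded.

We delete all components of $G$ with fewer than $k$ vertices, which does not change $\mathcal V^{(k)}$.

**Lemma 5.** *If $\min(k,a+2)\le j\le k$, then $|\mathcal X_j|\le k^{O(j)}C_k$.*

The estimator draws a uniform certificate and accepts it if it is the canonical encoding of a $k$-CIS, following the principle of Karp et al. (1989).

**Theorem 1.** *Under Assumption 1, for $2\le k\le n^c$ and $0<\epsilon<1$, one can count and sample $k$-CISs to error $\epsilon$ in expected time*

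$$k^{O(1+k/\log n)}\,\epsilon^{-O(1)}\,(n+|E|),$$

*using $k^{O(1)}n$ words of memory besides the input and the trial counters.*

**Corollary 1 (Sparse Patterns Dominate).** *Under Assumption 1 and for $2\le k\le n^c$, a uniform $k$-CIS has a vertex cover of size $O(1+k/\log n)$ with probability $1-n^{-\Omega(1)}$. Its edge density is then $O(1/k+1/\log n)$.*

### 3.3 The Worst-Case Limit

Theorem 1 searches over sets of hubs. Finding hubs with a large joint neighborhood is a covering problem, and a power law does not prevent that problem from being hard.

**Theorem 2.** *For every $\beta>2$ there is $c'>0$ with the following property. Let $n$ be large and $\ln^{3/2}n\le k\le n^{c'}$. From a gap formula on at most $c'k\ln k/\ln n$ variables, one can construct in time $n^{O(1)}$ an $n$-vertex graph of exact exponent $\beta$ such that either of the following decides the formula with bounded error:*

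- *an estimate of $C_k$ within a factor 2;*
- *one sample to error $1/4$.*

**Corollary 2.** *Fix $\beta>2$, and consider counting or sampling to error $1/4$ on graphs of exact exponent $\beta$.*

1. *An algorithm polynomial in $n$ and $k$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$.*
2. *For any fixed $\eta>0$, a polynomial-time algorithm for $k=\lfloor\ln^{2+\eta}n\rfloor$ would decide 3-SAT of size $s$ in randomized time $\exp(s^{1/(1+\eta)}\mathrm{polylog}\,s)$.*

## 4 Applying Hub Stratification to Random Power-Law Graphs

The hard instances of Theorem 2 have hubs whose neighborhoods overlap heavily. In a random graph the overlaps are small enough for MCMC to choose the hubs. Throughout this section, $G$ is drawn from Definition 1.

### 4.1 The Stratification

We first let the subgraph size vary. For $z>0$, let $\nu_z$ be the distribution on nonempty connected vertex sets with $\nu_z(S)\propto z^{|S|}$. Conditioned on $|S|=k$, it is uniform on $\mathcal V^{(k)}$.

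Fix $\xi>0$ with $(1+2\xi)(\beta-1)<2$, and a sufficiently large constant $B$. Put

$$\theta=\ln^{1+\xi}n,\qquad z_-=\frac{\ln^{1+2\xi}n}{w_1},\qquad z_+=\ln^{-B}n .$$

Let $\mathcal Z$ be the grid of numbers $z_-(1+n^{-2})^i$ in $[z_-,z_+]$. It has polynomial size. The notation $\tilde O$ hides powers of $\log n$ whose exponents do not depend on $B$.

**Definition 4 (Hub Stratification).** For $z\in\mathcal Z$, the strata are

$$\mathcal I_1=\{v:d(v)\ge\theta/z\},\qquad \mathcal I_2=\partial\mathcal I_1,\qquad \mathcal I_3=V\setminus\mathbf N[\mathcal I_1].$$

We call $\mathcal I_1$ the *supernode*. A vertex is *heavy* if its degree is at least $1/z$. Let $\mu_z$ be $\nu_z$ conditioned on $\mathcal I_1\subseteq S$.

**Proposition 1.** *With probability $1-n^{-\omega(1)}$, the graph satisfies Assumption 1 with $a=2$, and the following hold for every $z\in\mathcal Z$.*

- *(a) The supernode is connected, has diameter $O(\log\log n)$, and contains vertex 1, whose degree is $\Theta(w_1)$.*
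- *(b) Each $v\in\mathcal I_1$ has $\Omega(d(v))$ neighbors of degree one.*
- *(c) The degrees of the heavy vertices sum to $O(nz^{\beta-2})$. The degrees in $\mathcal I_1$ sum to $\Omega(n(z/\theta)^{\beta-2})$.*
- *(d) Each vertex of $\mathcal I_3$ has degree $\tilde O(z^{2-\beta})$ and has $\tilde O(1)$ heavy neighbors.*
- *(e) Each $v\in\mathcal I_2$ has $\tilde O(z^{(\beta-2)^2-1})$ neighbors in $\mathcal I_3$ that are adjacent to a heavy vertex other than $v$.*

The next three propositions hold for every graph with these properties.

### 4.2 Sampling the Strata

Each stratum is treated differently. The first is almost always present in full.

**Proposition 2.** *For every $z\in\mathcal Z$, $\nu_z(\mathcal I_1\not\subseteq S)=n^{-\omega(1)}$.*

Once the supernode is present, any subset of $\mathcal I_2$ can be added without breaking connectivity. The third stratum has low degrees, so it can be summed out by a cluster expansion. This leaves weak interactions on $\mathcal I_2$, where we run Glauber dynamics.

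**Proposition 3.** *For every $z\in\mathcal Z$, the law of $S\cap\mathcal I_2$ under $\mu_z$ satisfies the influence condition of Lemma 2. In polynomial time and to any fixed inverse-polynomial error, one can sample from $\mu_z$ and estimate*

$$Z_1(z)=\sum_{S\supseteq\mathcal I_1,\ S\text{ connected}}z^{|S|}.$$

### 4.3 From Variable Size to Size $k$

A hub brings many leaves with it, so the size distribution could conceivably skip some values. The next proposition rules this out.

**Proposition 4.** *For every integer $k$ with $\ln^2n/\ln\ln n\le k\le n/\ln^{2B+1}n$, some $z\in\mathcal Z$ satisfies $\mu_z(|S|=k)\ge n^{-O(1)}$.*

The estimator searches $\mathcal Z$ for such a value and returns an estimate of

$$z^{-k}\,Z_1(z)\,\mu_z(|S|=k).\tag{1}$$

The sampler draws from $\mu_z$ until the size is $k$. Smaller values of $k$ are covered by Theorem 1.

**Theorem 3.** *Fix $2<\beta<3$, $w_0>0$ and $r>0$. There is a randomized polynomial-time algorithm such that, with probability $1-n^{-\omega(1)}$ over the graph of Definition 1, it counts and samples $k$-CISs to error $n^{-r}$ for every $k\le n/\ln^{2B+1}n$. The constant $B$ does not depend on $r$, and the degree of the polynomial does not depend on $k$.*

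## 5 Related Work

**Subgraph Counting through Sampling.** Jerrum and Meeks (2015) gave a fixed-parameter approximation scheme for $C_k$. Color coding (Alon et al. 1995; Bressan et al. 2019) and degree-ordered rejection sampling (Bressan 2021) have an exponential dependence on $k$ or worse. The streaming algorithm of Bressan et al. (2026) still uses $k^{O(k)}$ trials per sample. These algorithms apply to all graphs, whereas ours use the degree tail.

We take the idea of stratifying by distance from a supernode from Teixeira et al. (2020). They stratify the space of subgraphs, and we stratify the input graph.

**Hardness.** Read-McFarland and Štefankovič (2020) proved that sampling connected subgraphs of a given size is hard in general. Padding a hard instance to obtain a power law goes back to Ferrante et al. (2008). Here the padding contributes subgraphs of its own, and the hard part must outnumber them. Recent work reports subexponential algorithms for related problems such as Steiner tree (Hajiaghayi and Mittal 2026). We therefore state Theorem 2 as an unconditional reduction and do not assume the exponential time hypothesis.

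**Power-Law Graphs.** Brach et al. (2016) developed algorithms under deterministic power-law bounds. Van der Hofstad et al. (2021) determined the typical placement of subgraphs of fixed size in scale-free random graphs. The argument for Proposition 1(a), which climbs to ever heavier vertices, follows Chung and Lu (2002).

**Polymer Methods.** Our use of truncated cluster expansions follows Helmuth et al. (2020). Blanca et al. (2024) sample connected subgraphs with weight $z^{|S|}$ when $z$ is below a threshold of order $1/\Delta$. In Section 4 the product $z\Delta$ is unbounded, and only the third stratum is in their regime. Tuning $z$ to reach a prescribed size is a standard approach; see Davies and Perkins (2023).

## 6 Conclusions

On random power-law graphs with exponent in $(2,3)$, connected subgraphs can be counted and sampled in polynomial time for all sizes up to $n/\mathrm{polylog}\,n$. A power-law tail alone gives polynomial time up to $k=\log^2n/\log\log n$, and extending this to $\log^{2+\eta}n$ would give much faster algorithms for 3-SAT.

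The polynomial in Theorem 3 is large, and we make no claim about its practical speed. Random graphs with $\beta\ge3$, and sizes $k$ linear in $n$, remain open.

## References

- Alon N, Yuster R, Zwick U (1995) Color-coding. J ACM 42
- Blanca A, Cannon S, Perkins W (2024) Fast and perfect sampling of subgraphs and polymer systems. ACM Trans Algorithms 20
- Borgs C, Chayes J, Kahn J, Lovász L (2013) Left and right convergence of graphs with bounded degree. Random Struct Algorithms 42
- Brach P, Cygan M, Łącki J, Sankowski P (2016) Algorithmic complexity of power law networks. SODA
- Bressan M (2021) Efficient and near-optimal algorithms for sampling small connected subgraphs. arXiv:2007.12102
- Bressan M, Chan THH, Kuang Q, Sozio M (2026) An efficient streaming algorithm for approximating graphlet distributions. arXiv:2604.25400
- Bressan M, Leucci S, Panconesi A (2019) Motivo: fast motif counting via succinct color coding and adaptive sampling. PVLDB 12
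- Bubley R, Dyer M (1997) Path coupling: a technique for proving rapid mixing in Markov chains. FOCS
- Chung F, Lu L (2002) The average distances in random graphs with given expected degrees. PNAS 99
- Davies E, Perkins W (2023) Approximately counting independent sets of a given size in bounded-degree graphs. SIAM J Comput 52
- Dinur I (2007) The PCP theorem by gap amplification. J ACM 54
- Ferrante A, Pandurangan G, Park K (2008) On the hardness of optimization in power-law graphs. Theor Comput Sci 393
- Friedli S, Velenik Y (2017) Statistical Mechanics of Lattice Systems. Cambridge University Press
- Hajiaghayi M, Mittal D (2026) Weighted Steiner tree in subexponential time. arXiv:2612.02338
- Helmuth T, Perkins W, Regts G (2020) Algorithmic Pirogov–Sinai theory. Probab Theory Relat Fields 176
- van der Hofstad R, van Leeuwaarden J, Stegehuis C (2021) Optimal subgraph structures in scale-free configuration models. Ann Appl Probab 31
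- Jerrum M, Meeks K (2015) The parameterised complexity of counting connected subgraphs and graph motifs. J Comput Syst Sci 81
- Jerrum M, Valiant L, Vazirani V (1986) Random generation of combinatorial structures from a uniform distribution. Theor Comput Sci 43
- Karp R, Luby M, Madras N (1989) Monte-Carlo approximation algorithms for enumeration problems. J Algorithms 10
- Kotecký R, Preiss D (1986) Cluster expansion for abstract polymer models. Commun Math Phys 103
- Papadimitriou C, Yannakakis M (1991) Optimization, approximation, and complexity classes. J Comput Syst Sci 43
- Read-McFarland A, Štefankovič D (2020) The hardness of sampling connected subgraphs. LATIN
- Teixeira CHC, Kakodkar M, Dias V, Meira W Jr, Ribeiro B (2020) Sequential stratified regeneration: MCMC for large state spaces with an application to subgraph count estimation. arXiv:2012.03879

## A Notation

| Symbol | Meaning |
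|---|---|
| $\mathcal V^{(k)}$, $C_k$ | The $k$-CISs and their number |
| $\mathbf N[U]$, $\partial U$ | Closed neighborhood and outer boundary of $U$ |
| $a,b,\alpha$ | Constants of Assumption 1, and $\alpha=1/(a+1)$ |
| $H$, $M(U)$, $\mathcal X_j$ | Hubs, neighborhood bound and certificates |
| $\beta$, $w_i$ | Power-law exponent and vertex weights |
| $\mathcal I_1,\mathcal I_2,\mathcal I_3$ | The supernode, its neighbors and the remaining vertices |
| $\nu_z$, $\mu_z$ | The law proportional to $z^{\lvert S\rvert}$, and its conditioning on $S\supseteq\mathcal I_1$ |
| $\phi(\Gamma)$, $\lVert\Gamma\rVert$ | Weight and size of a cluster |

## B Proofs for Section 3

We repeatedly use the following bound, valid for integers $0\le i\le k$ and $x\ge2k^2$:

$$\binom{x}{k-i}\ge\binom{x-i}{k-i}\ge\frac{x^{k-i}}{2\,(k-i)!}.\tag{2}$$

### B.1 Proof of Lemma 4

Let $W_i$ be the maximum of $|\mathbf N[U]|$ over connected sets $U$ of size at most $i$. For $1\le i\le k$ we have $\Delta\le W_i\le\Delta^2$.

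A connected set of size at most $j$ is covered by a walk with at most $2j$ vertex visits. Cutting this walk into segments of $i$ visits gives

$$W_j\le(3j/i)\,W_i\qquad(j\ge i).\tag{3}$$

Put $i=\lceil k/\ln\Delta\rceil$ and take $U$ attaining $W_i$. Every set between $U$ and $\mathbf N[U]$ is connected. By (2),

$$C_k\ge\binom{W_i-i}{k-i}\ge\frac{W_i^{\,k-i}}{2\,k!}.\tag{4}$$

We now count the $k$-CISs $S$ whose smallest core $U$ has size exactly $j\ge2$. Call a vertex *large* if its degree exceeds $\Delta^{1-\alpha}$. By Assumption 1, there are at most $b\Delta^{a\alpha}=b\Delta^{1-\alpha}$ large vertices.

Take a rooted spanning tree of $G[U]$ and attach the vertices of $S\setminus U$ as leaves. Every vertex of $U$ has a child, since a childless vertex could be removed from the core. For each $u\in U$, mark $u$ if it is large, and mark one of its children otherwise. A vertex is marked at most twice, so at least $j/2$ vertices are marked.

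Let $U^+$ consist of $U$ and the marked vertices. It is a subtree of some size $s\le\min(2j,k)$. List its vertices with parents before children. For each position, record its parent, whether it lies in $U$, and whether it is marked as large, marked only as a child, or unmarked. There are at most $(6k)^s$ such records.

Given the record, the root has at most $n$ possible values. Any other marked vertex has at most $b\Delta^{1-\alpha}$, and each remaining vertex has at most $\Delta$. So the number of pairs $(U,U^+)$ with $|U^+|=s$ is at most

$$n\,(6bk)^s\,\Delta^{s-\alpha j/2}.$$

The other $k-s$ vertices lie in $\mathbf N[U]$ and can be chosen in at most $k^sW_j^{k-s}/k!$ ways. Sum over $s$, use $\Delta\le W_j$, and divide by (4). By (3), for $j\ge i$ the fraction of $k$-CISs under consideration is at most

$$4n\,(6bk^2)^{2j}\,\Delta^{-\alpha j/2}\,W_i^{\,i}\,(3j/i)^k .$$

For large $n$ we have $4n\le\Delta^{a+1}$ and $(6bk^2)^2\le\Delta^{\alpha/4}$. Also $k\le i\ln\Delta$. The fraction is therefore at most $\Delta$ raised to the power

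$$a+1+2i+i\ln(3j/i)-\alpha j/4 .$$

This exponent is at most $-\alpha j/8$ once $j/i\ge A$, for a sufficiently large constant $A$. Summing the geometric series over all core sizes above $j$ proves the lemma. ∎

### B.2 Proof of Lemma 5

If $j=k$, the image of each homomorphism lies in some $k$-CIS, because small components were deleted. Hence $|\mathcal X_k|\le k^{2k}C_k$.

Now let $a+2\le j<k$. We split the certificates according to the value of $M=M(U)$.

*Certificates with $M>\Delta$.* Here $|\mathbf N[U]|\ge M-\Delta/k\ge M(1-1/k)$. Let $i=|U|\le j$. Since $k\le M/(2k)$,

$$\binom{|\partial U|}{k-i}\ge\frac{\big(M(1-\tfrac{3}{2k})\big)^{k-i}}{(k-i)!}\ge\frac{M^{k-i}}{16\,(k-i)!}\ge\frac1{16}\binom M{k-j}.$$

The left side counts the $k$-CISs having $U$ as a core. Each $k$-CIS has at most $k^j$ cores of size at most $j$, and each $U$ arises from at most $j^{2j}$ pairs $(T,\varphi)$. So there are at most $16j^{2j}k^jC_k$ certificates of this kind.

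*Certificates with $M=\Delta$.* Root a homomorphism at a position whose image has the largest degree. This shows that each $T$ has at most $j\sum_vd(v)^{j-1}$ homomorphisms. Group the degrees dyadically and use $j-1\ge a+1$:

$$\sum_vd(v)^{j-1}\le\Delta^{j-1}\sum_{h\ge0}b\,2^{(h+1)a}\,2^{-h(a+1)}=O(\Delta^{j-1}).$$

A vertex of maximum degree gives $C_k\ge\binom\Delta{k-1}$. By (2), it follows that $\Delta^{j-1}\binom\Delta{k-j}\le2k^jC_k$. There are at most $j!$ trees, so these certificates also number at most $k^{O(j)}C_k$. ∎

### B.3 Proof of Theorem 1

Take

$$j=\min\Big\{k,\ A\Big\lceil\frac k{\ln\Delta}\Big\rceil+\Big\lceil\frac{8\ln(4/\epsilon)}{\alpha\ln\Delta}\Big\rceil\Big\}.$$

Let $\mathcal S$ be the family of $k$-CISs with a core of size $j$. By Lemma 4, $|\mathcal S|\ge(1-\epsilon/4)C_k$.

*Drawing a certificate.* A *template* consists of a tree $T$ and, for each position, either a specified hub or the instruction to use a non-hub. There are at most $j!(|H|+1)^j=k^{O(j)}$ templates. A template determines $U\cap H$, and hence $M(U)$.

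The homomorphisms that obey a template can be counted by dynamic programming from the leaves of $T$. This takes $O(j(n+|E|))$ operations on integers of $O(k\log n)$ bits. The same table lets us draw one of them uniformly, working from the root down.

One pass over the templates computes $|\mathcal X_j|$. A second pass selects a template with probability proportional to its number of certificates. We then draw $\varphi$ and $I$ uniformly. Only one table is stored at a time, which gives the memory bound.

*Accepting a certificate.* The *canonical* certificate of $S\in\mathcal S$ uses the lexicographically first core of size $j$, together with its breadth-first tree under a fixed tie-breaking rule. It can be found in time $k^{O(j)}$ from $G[S]$. We accept a drawn certificate exactly when it is the canonical certificate of the set it encodes.

An accepted set is uniform on $\mathcal S$, so it is a sample to error $\epsilon/4$. By Lemma 5, the acceptance probability $|\mathcal S|/|\mathcal X_j|$ is at least $k^{-O(j)}$. By Chebyshev's inequality, $k^{O(j)}\epsilon^{-2}$ trials estimate it to relative error $\epsilon/2$ with probability at least $3/4$. Multiplying by $|\mathcal X_j|$ gives the count.

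Finally, $k\le\Delta$ and $\log\Delta=\Theta(\log n)$, so $k^{O(j)}\le k^{O(1+k/\log n)}\epsilon^{-O(1)}$. ∎

### B.4 Proof of Corollary 1

Let $j=A\lceil k/\ln\Delta\rceil$. We show that there is usually a vertex cover of size at most $3j$, so we may assume $k>3j$.

A vertex set $X$ spans at most $2b\Delta^{1-\alpha}|X|$ edges. Indeed, each edge either has an endpoint that is not large or joins two large vertices.

Fix a connected $j$-set $U$ and write $M=M(U)\ge\max(\Delta,|\partial U|)$. The number of $(k-j)$-subsets of $\partial U$ that contain $j$ disjoint edges is at most

$$(2bM^2\Delta^{-\alpha})^j\frac{M^{k-3j}}{(k-3j)!}\le2\,(2bk^2\Delta^{-\alpha})^j\binom M{k-j}.$$

The sum of $\binom{M(U)}{k-j}$ over all such $U$ is at most $|\mathcal X_j|$. By Lemma 5, the total is at most $(k^{O(1)}\Delta^{-\alpha})^jC_k$. For small $c$ this is $n^{-\Omega(1)}C_k$.

Together with Lemma 4, this shows that all but an $n^{-\Omega(1)}$ fraction of $k$-CISs have a core of size $j$ whose complement contains no $j$ disjoint edges. The core and the endpoints of a maximal matching in its complement form the required cover. ∎

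### B.5 Proof of Theorem 2

Put $\delta=\rho/(4c_1)$, which we may assume is at most 1, and let

$$j=\Big\lfloor\frac{\delta k}{8\ln n}\Big\rfloor,\qquad \ell=\lfloor(\beta-2)\log_2j\rfloor,\qquad Q=j2^\ell\le j^{\beta-1}.$$

Since $k\ge\ln^{3/2}n$, we have $j\ge k^{1/4}$ and hence $j\ell=\Omega(k\ln k/\ln n)$. For small $c'$, the given formula has at most $j\ell$ variables.

Take as many disjoint copies of the formula as fit, and add unused variables to reach exactly $N=j\ell$. At least half of these variables belong to the copies. In the unsatisfiable case, every assignment therefore violates at least $2c_1\delta N$ clauses. Divide the variables into $j$ blocks of size $\ell$.

*Construction.* Let $\Delta=\lfloor c_2n^{1/(\beta-1)}\rfloor$ for a small constant $c_2$. The *gadget* has two kinds of vertices.

- There is one *selector* for each assignment to each block. The $Q$ selectors form a clique.
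- Each clause has $g$ *elements*, adjacent to the selectors whose partial assignments satisfy it. Each block has $c_1\ell g$ elements, adjacent to all selectors of that block.

The number $\Lambda$ of elements lies between $c_1Ng$ and $2c_1Ng$. Choose $g$ so that $2\Delta\le\Lambda\le3\Delta$.

For each integer $1\le i\le\Delta^{\beta-1}$, add a separate star with $\lfloor\Delta i^{-1/(\beta-1)}\rfloor$ leaves. The stars use $O(\Delta^{\beta-1})$ vertices, which is at most $n/2$ for small $c_2$. Complete the graph to $n$ vertices with separate paths on two or three vertices.

*Degrees.* The stars and paths have exact exponent $\beta$, so it suffices to check the upper bound for the gadget.

There are at most $j^{\beta-1}$ selectors. Each has degree at most $2\Lambda/j+Q=O(\Delta/j)$, as the power law permits. Elements have degree at most $Q$, and their number is at most $3\Delta\le(\Delta/Q)^{\beta-1}$. Both estimates hold for small $c'$. We also take $c'$ small enough that $Qk\le\Lambda^{\delta/4}$ and $2k^2\le\Lambda$.

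*Good subgraphs.* A $k$-CIS in the gadget consists of a nonempty set $J$ of selectors and $k-|J|$ elements covered by $J$. Call it *good* if $|J|\le(1+\delta)j$ and $J$ covers more than $(1-\delta/2)\Lambda$ elements. Put $\tau=\Lambda^{k-j}/k!$.

A satisfying assignment gives $j$ selectors that cover every element. By (2), there are then at least $\tau/2$ good sets.

Suppose instead that the formula is unsatisfiable, and let $|J|\le(1+\delta)j$. If $u$ blocks have no selector in $J$, then at most $\delta j+u$ blocks have several. Choose an assignment that agrees with $J$ on the blocks having exactly one selector. A clause violated by this assignment can be covered only if it meets a block with several selectors. The number of uncovered elements is thus at least

$$g\big(c_1\ell u+2c_1\delta N-c_1\ell(\delta j+u)\big)=c_1\delta Ng\ge\delta\Lambda/2 .$$

So in this case there are no good sets.

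*Other subgraphs.* In both cases, the $k$-CISs that are not good number $o(\tau)$. To see this, note that $\Lambda^j\le n^j\le e^{\delta k/8}$.

- The stars contribute at most $n\Delta^{k-1}/(k-1)!\le nk2^{-k}\Lambda^j\tau=o(\tau)$.
- Gadget sets with $i\le(1+\delta)j\le k/2$ selectors and insufficient coverage contribute at most $\sum_{i\ge1}(Qk/\Lambda)^i\,e^{-\delta k/4}\Lambda^j\tau=o(\tau)$.
- Gadget sets with $i>(1+\delta)j$ selectors contribute at most $\sum_i(Qk)^i\Lambda^{j-i}\tau\le\sum_{i\ge1}(Qk\Lambda^{-\delta/2})^i\tau=o(\tau)$.

For a satisfiable formula, $C_k\ge\tau/2$ and almost every $k$-CIS is good. For an unsatisfiable one, $C_k=o(\tau)$ and none is good. Either an estimate or a sample distinguishes the two cases. ∎

### B.6 Proof of Corollary 2

Apply Lemma 3 to obtain a gap formula on $N\le s\,\mathrm{polylog}\,s$ variables. For the first claim, use Theorem 2 with $k=\lfloor n^{c'}\rfloor$ and $n$ a sufficiently large polynomial in $N$. For the second, take $n=\lceil\exp(N^{1/(1+\eta)})\rceil$. Then $c'k\ln k/\ln n\ge N$ for large $N$, and $n^{O(1)}$ is the stated time. ∎

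## C Proofs for Section 4

Since $z\le\ln^{-B}n$, each of the finitely many quantities of the form $\tilde O(z^\kappa)$ with $\kappa>0$ that appear below is $o(1)$ when $B$ is large. The choice of $\xi$ gives $\theta\le\ln^2n$ and $\theta^{\beta-2}\le\ln n$.

### C.1 Proof of Proposition 1

Direct summation gives $\sum_iw_i=\Theta(n)$ and, for $w_0\le x\le w_1$,

$$|\{i:w_i\ge x\}|=\Theta(nx^{1-\beta}),\quad\sum_{w_i\ge x}w_i=\Theta(nx^{2-\beta}),\quad\sum_{w_i\le x}w_i^2=O(nx^{3-\beta}).\tag{5}$$

Each random event below fails with probability $n^{-\omega(1)}$ by a Chernoff bound, and we use only polynomially many events. In particular, $d(v)\le2w_v+\ln^2n$ for every $v$.

*Neighbors of degree one.* Let $Y$ consist of the $\lfloor c_3n\rfloor$ lightest vertices, for a small constant $c_3$. Their weights lie in $[w_0,2w_0]$, and $G[Y]$ has at most $|Y|/8$ edges in expectation. So it has at most $|Y|/4$ edges, and at least half of $Y$ is isolated in $G[Y]$.

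Condition on $G[Y]$, and fix $v$ with $w_v\ge\ln^3n$. The edge probabilities at any $y\in Y$ are at most $1/2$ and sum to at most $2w_0$. Hence each isolated $y$ independently has $v$ as its only neighbor with probability $\Omega(w_v/n)$. It follows that $v$ has at least $c_4w_v$ neighbors of degree one, for a constant $0<c_4\le1$.

Consequently, for $x\ge\ln^4n$,

$$\{v:w_v\ge x/c_4\}\subseteq\{v:d(v)\ge x\}\subseteq\{v:w_v\ge x/3\}.\tag{6}$$

Also $w_1\ge(\theta/z)\ln^\xi n$, so vertex 1 lies in $\mathcal I_1$. With (5), these facts prove (b), (c) and $\Delta=\Theta(w_1)$.

They also prove Assumption 1 with $a=2$. For degree thresholds of at least $\ln^4n$, use (5) and (6). For smaller thresholds, use $n\le(\Delta/\ln^4n)^2$, which holds because $\beta<3$.

*Climbing.* Suppose $x^{\beta-2}\ln^2n\le w_v<x\le w_1$. Then $v$ has a neighbor of weight at least $x$. Either one of the relevant edge probabilities equals 1, or by (5) they sum to $\Omega(\ln^2n)$.

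Fix $\kappa>0$ with $(1+\kappa)(\beta-2)<1$. For large $B$, each $v\in\mathcal I_1\setminus\{1\}$ therefore has a neighbor of weight at least $\min(w_1,w_v^{1+\kappa})$. That neighbor lies in $\mathcal I_1$ by (6). Repeating this step reaches vertex 1 in $O(\log\log n)$ moves, which proves (a).

*The third stratum.* Apply the climbing property with $x=\theta/(c_4z)$. It shows that every vertex of $\mathcal I_3$ has weight below

$$w_*=x^{\beta-2}\ln^2n=\tilde O(z^{2-\beta}).$$

All heavy vertices lie in the deterministic set $P=\{u:w_u\ge1/(3z)\}$. By (5), a vertex $y$ has $O(w_yz^{\beta-2})$ expected neighbors in $P$. For $w_y<w_*$ this is $\tilde O(1)$, which proves (d).

For (e), fix $v$ with $w_v<x$; this includes every vertex of $\mathcal I_2$. Count the vertices $y\ne v$ with $w_y<w_*$ that are adjacent both to $v$ and to a vertex of $P\setminus\{v\}$. Since $w_*<1/(3z)$, the events for different $y$ involve disjoint sets of pairs and are independent. By (5), the expected count is

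$$O\Big(\frac{w_vz^{\beta-2}}n\sum_{w_y<w_*}w_y^2\Big)=O\big(w_v\,z^{\beta-2}\,w_*^{3-\beta}\big)=\tilde O\big(z^{(\beta-2)^2-1}\big).$$

A Chernoff bound gives (e). ∎

### C.2 Expansion of the Third Stratum

Let the polymers be the nonempty connected subsets of $\mathcal I_3$, with weights $z^{|\gamma|}$. Two polymers are compatible if they are disjoint and nonadjacent.

Let $D=\tilde O(z^{2-\beta})$ bound the degrees in $\mathcal I_3$, and put $q=z^{-(3-\beta)/2}$. Then $q\ge4$ and $qzD=o(1)$. At most $(eD)^{s-1}$ polymers of size $s$ contain a given vertex $y$ (Borgs et al. 2013, Lemma 2.1). Therefore

$$\sum_{\gamma\ni y}(eqz)^{|\gamma|}\le3qz.\tag{7}$$

Since $3qz(D+1)\le1$, Lemma 1 applies even with the larger weights $(qz)^{|\gamma|}$. Summing its conclusion over the polymers that contain $y$ gives

$$\sum_{\Gamma\ni y}|\phi(\Gamma)|\,q^{\|\Gamma\|-1}\le3z.\tag{8}$$

Here $\Gamma\ni y$ means that some polymer of $\Gamma$ contains $y$. We write $\Gamma\sim v$ if $\Gamma$ contains a neighbor of $v$.

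For $J\subseteq\mathcal I_2$, call a polymer *available* if it has a neighbor in $J$. Call a cluster available if all its polymers are. Let $\Xi(J)$ be the partition function of the available polymers.

A set $S\supseteq\mathcal I_1$ with $S\cap\mathcal I_2=J$ is connected exactly when every component of $G[S\cap\mathcal I_3]$ is available. Hence

$$Z_1(z)=z^{|\mathcal I_1|}\sum_{J\subseteq\mathcal I_2}z^{|J|}\,\Xi(J),\qquad\ln\Xi(J)=\sum_{\Gamma\text{ available}}\phi(\Gamma).\tag{9}$$

The availability of $\Gamma$ depends only on the membership in $J$ of the vertices $v$ with $\Gamma\sim v$.

### C.3 Proof of Proposition 2

Let $Z$ be the normalizing constant of $\nu_z$. Sets consisting of vertex 1 and some of its neighbors give

$$Z\ge z(1+z)^{\theta/z}=e^{\Omega(\theta)}.$$

By (7), singletons and connected subsets of $\mathcal I_3$ have total weight $O(n)$. Their probability is therefore $n^{-\omega(1)}$.

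Fix $v\in\mathcal I_1$, and let $Y_v$ be its set of degree-one neighbors. Consider a connected set $S$ of size at least two that meets $\mathcal I_1\cup\mathcal I_2$ but omits $v$. Such a set contains no vertex of $Y_v$.

By Proposition 1(a), adding a path of at most $L=O(\log\log n)$ supernode vertices joins $S$ to $v$. We may then add any $Y'\subseteq Y_v$. The resulting connected set has weight at least $z^{|S|+L+|Y'|}$. It determines $Y'$, and it determines $S$ up to $(n+1)^L$ possibilities.

The total probability of these sets $S$ is thus at most

$$\big((n+1)/z\big)^L(1+z)^{-|Y_v|}=\exp\big(O(\log n\log\log n)-\Omega(\theta)\big)=n^{-\omega(1)},$$

where we used Proposition 1(b). A union bound over $v$ completes the proof. ∎

### C.4 Proof of Proposition 3

*Influences.* By (9), the conditional log-odds of $u\in J$ are

$$\ln z+\ln\Xi(J\cup\{u\})-\ln\Xi(J\setminus\{u\}).$$

By (8), the difference of the last two terms has absolute value at most $3zd(u)$. The conditional probability of $u$ is therefore at most $p_u$, where $p_u=1$ for heavy $u$ and $p_u=e^3z$ otherwise.

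Flipping $v\neq u$ changes these log-odds by at most $2\sum_{\Gamma\sim u,\,\Gamma\sim v}|\phi(\Gamma)|$. The derivative of the logistic function is at most its value. Thus the influences of $v$ sum to at most

$$2\sum_{\Gamma\sim v}|\phi(\Gamma)|\sum_{u\in\mathcal I_2\setminus\{v\}:\ \Gamma\sim u}p_u .$$

Recall that $zd(v)<\theta$ for $v\in\mathcal I_2$. We split the sum into three parts.

- *Non-heavy $u$.* The inner sum is at most $e^3zD\|\Gamma\|$. By (8), the contribution is $O(\theta zD)=\tilde O(z^{3-\beta})$.
- *Heavy $u$ and $\|\Gamma\|\ge2$.* By Proposition 1(d), the inner sum is $\tilde O(\|\Gamma\|)$. Since $\|\Gamma\|\le2q^{\|\Gamma\|-2}$, the contribution is $\tilde O(\theta/q)$ by (8).
- *Heavy $u$ and $\|\Gamma\|=1$.* Here $\phi(\Gamma)=z$. By Proposition 1(d) and (e), the contribution is $\tilde O(z^{(\beta-2)^2})$.

All three are $o(1)$, so the influence condition holds.

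*Evaluating the weights.* By (8), discarding the clusters of size above $L$ changes $\ln\Xi(J)$ by at most $3znq^{-L}$. Any fixed inverse-polynomial accuracy therefore requires only $L=O(\log n/\log(1/z))$.

The union of a cluster's polymers is connected. For clusters of size at most $L$, there are at most $n(eD)^L$ possible unions, and each supports $(2L)^{O(L)}$ clusters. The signed sum defining $\phi(\Gamma)$ can be computed in $2^{O(L)}$ time by recursion over subsets of the cluster's polymers. Since $D,L\le1/z$, the total time is $n^{O(1)}z^{-O(L)}=n^{O(1)}$.

The same computation applies to every subfamily of polymers. Lemma 2 now lets us sample $J$ and estimate $Z_1(z)$.

*Completing the sample.* Given $J$, a polymer $\gamma$ is present with probability at most $z^{|\gamma|}$. By (7), omitting all polymers larger than $L$ costs at most $3znq^{-L}$ in total variation.

We decide the remaining, polynomially many, polymers one at a time. Each nonzero conditional probability is $z^{|\gamma|}$ times a ratio of partition functions of two subfamilies. We have just shown how to compute these to the required accuracy. ∎

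### C.5 Proof of Proposition 4

Put $\sigma^2=nz^{\beta-1}$. Probabilities refer to $\mu_z$ unless stated otherwise. Write $J=S\cap\mathcal I_2$ and $h(J)=\mathbb E[\,|S|\mid J\,]$.

*Moments.* By Proposition 1(c), there are $O(\sigma^2)$ heavy vertices, and $|\mathcal I_2|=O(\sigma^2/z)$. Each non-heavy vertex of $\mathcal I_2$ is present with probability at most $e^3z$. Hence $|\mathcal I_1|+\mathbb E|J|=O(\sigma^2)$.

Differentiate the expansion of $\ln\Xi(J)$ with respect to $\ln z$, keeping the strata fixed. Given $J$, the mean and variance of $|S\cap\mathcal I_3|$ are the sums of $\phi(\Gamma)\|\Gamma\|$ and $\phi(\Gamma)\|\Gamma\|^2$ over the available clusters. By (8), both are at most

$$3z\sum_{v\in J}d(v)=O(\sigma^2+|J|).$$

It follows that

$$\mathbb E|S|=O(\sigma^2),\qquad\operatorname{Var}(|S|\mid J)=O(\sigma^2+|J|).\tag{10}$$

The same expansion shows that flipping one vertex of $\mathcal I_2$ changes $h(J)$ by at most $1+3\theta$.

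*An independent binomial term.* Let $m$ be the number of degree-one neighbors of the supernode, and let $X$ count those in $S$. Then $X$ is binomial with parameters $m$ and $p=z/(1+z)$, and it is independent of $|S|-X$. Proposition 1(a)–(c) gives

$$mz=\Omega(\sigma^2\theta^{2-\beta})=\Omega(\sigma^2/\ln n),\qquad mz=\Omega(w_1z)=\Omega(\ln^{1+2\xi}n).\tag{11}$$

Set $t=\sqrt{mz\ln n}$. By (11), we have $\sigma=O(t)$, $\theta=O(t)$ and $t=o(mz)$.

*Choosing $z$.* At $z=z_-$,

$$\sigma^2=O(\ln^{(1+2\xi)(\beta-1)}n)=o(k).$$

So $|S|\ge k$ has probability $o(1)$, by (10) and Markov's inequality. At the largest grid point, (11) gives $k=o(mz)$, so the event has probability $1-o(1)$.

By Proposition 2, both statements also hold for $\nu_z$. Between consecutive grid points, probabilities under $\nu_z$ change by a factor $1\pm O(1/n)$. Using Proposition 2 again, some $z\in\mathcal Z$ satisfies

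$$\mu_z(|S|\ge k)=1/2+o(1).$$

Fix this $z$. Markov's inequality and (10) give $k=O(\sigma^2)$.

*Reaching a window around $k$.* By (10), $\mathbb E(|S|-h(J))^2=O(t^2)$. For a large constant $C$, each of the events

$$h(J)\le k+Ct\qquad\text{and}\qquad h(J)\ge k-Ct$$

therefore has probability at least $1/3$.

Run stationary Glauber dynamics on $J$ for $n^2$ steps. By Proposition 3 and Lemma 2, its endpoints are independent up to $o(1)$ in total variation. With probability at least $1/10$, it starts in the first event and ends in the second.

Each step changes $h$ by $O(t)$, so such a run visits a state with $|h(J)-k|=O(t)$. By stationarity and a union bound over the steps, these states have total probability $\Omega(n^{-2})$.

On these states $|J|\le h(J)=O(t^2)$, so the conditional variance in (10) is $O(t^2)$. By Chebyshev's inequality, there is a constant $C'$ with

$$\mu_z\big(\,\big||S|-k\big|\le C't\,\big)\ge n^{-3}.$$

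*Reaching $k$ exactly.* A Chernoff bound gives $|X-mp|=O(t)$ except with probability $n^{-4}$. So with probability at least $n^{-3}/2$, the integer $x=k-(|S|-X)$ is within $O(t)$ of $mp$.

Every such $x$ lies in $[0,m]$. The standard lower bound on binomial probabilities gives

$$\Pr(X=x)\ge\frac1{m+1}\exp\Big(-\frac{(x-mp)^2}{mp(1-p)}\Big)=n^{-O(1)}.$$

Since $X$ is independent of $|S|-X$, we conclude that $\mu_z(|S|=k)\ge n^{-O(1)}$. ∎

### C.6 Proof of Theorem 3

Assume the conclusions of Proposition 1, which do not depend on $k$. The case $k=1$ is trivial. For $2\le k<\ln^2n/\ln\ln n$, Theorem 1 with $\epsilon=n^{-r}$ takes polynomial expected time.

For larger $k$, let $n^{-r_0}$ be the lower bound in Proposition 4. Use Proposition 3 to estimate $\mu_z(|S|=k)$ for all $z\in\mathcal Z$, to additive error $n^{-r_0-r-1}$ and with total failure probability at most $n^{-r-1}$. Select the $z$ with the largest estimate. Its true probability is at least $n^{-r_0}/2$, so the estimate has relative error $O(n^{-r-1})$. Estimate $Z_1(z)$ to the same relative error.

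Expression (1) equals the number of $k$-CISs that contain $\mathcal I_1$. By Proposition 2, the fraction of $k$-CISs that do not contain it is at most

$$\frac{\nu_z(\mathcal I_1\not\subseteq S)}{\nu_z(|S|=k)}=n^{-\omega(1)}.$$

This proves the counting guarantee.

For sampling, draw from $\mu_z$ to total variation error $n^{-r_0-r-2}$ until the size is $k$. This takes $O(n^{r_0})$ draws in expectation. The result is within $O(n^{-r-1})$ of uniform on $\mathcal V^{(k)}$.

In both ranges of $k$, stop the algorithm after $n^{r+1}$ times its expected running time bound. This adds at most $n^{-r-1}$ to the error, which we absorb by running it with $r+1$ in place of $r$. The running time is then polynomial on every input. ∎
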